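# Near-optimal complexity of finding stationary points of $\ell_1$-regularized difference-of-convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $f+h-g$, where $f$ has an $L$-Lipschitz gradient, $h=\lambda\|\cdot\|_1$, and $g$ is a nonsmooth convex function on $\mathbb R^n$ accessed through values and subgradients. The goal is a point $x$ with $\operatorname{dist}(0,\nabla f(x)+\partial h(x)-\partial g(x))\le\varepsilon$. Let $N=L\Delta/\varepsilon^2$, where $\Delta$ bounds the initial gap. We show that the proximal difference-of-convex algorithm finds such a point in $O(\sqrt n\,(N+1))$ iterations if its iterates are rounded to a grid. The same bound holds for graph total variation, sorted $\ell_1$ norms and Lovász extensions. Without rounding, the algorithm can need exponentially many iterations in $n$ for constant $N$, although its usual residual is arbitrarily small. Finally, when $n\ge N^2$ and both $N$ and $\lambda/\varepsilon$ exceed an absolute constant, every randomized algorithm needs $\Omega(N\sqrt n/\log n)$ queries in the worst case, even to come within distance $\varepsilon/L$ of such a point. In this regime the rounded method is optimal up to a factor $\log n$.

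## 1 Introduction

This paper is concerned with the difference-of-convex (DC) problem

$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+h(x)-g(x).\tag{1.1}$$

Here $\nabla f$ is $L$-Lipschitz, $h$ is proper, closed and convex with an easily computed proximal mapping, and $g$ is finite and convex. We ask how much work is needed to find a point satisfying

$$\mathcal S(x):=\operatorname{dist}\big(0,\ \nabla f(x)+\partial h(x)-\partial g(x)\big)\le\varepsilon.\tag{1.2}$$

The main examples come from sparse estimation, where $h=\lambda\|\cdot\|_1$ and $g$ reduces the bias of the $\ell_1$ norm [6, 11, 18]. If the proximal mapping of $h-g$ is available, the proximal gradient method achieves (1.2) in $O(\varepsilon^{-2})$ iterations in any dimension. Otherwise one linearizes $g$. This is done in the proximal DC algorithm [6], in its extrapolated version [16], and in the method $\mathrm{iSQA}_{\rm major}$ of Liu and Takeda [9], which also uses second-order information on $f$. Liu and Takeda prove that the residual

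$$R_k=\big\|x^k-\operatorname{prox}_h\big(x^k-\nabla f(x^k)+\xi^k\big)\big\|,\qquad \xi^k\in\partial g(x^k),\tag{1.3}$$

falls below $\varepsilon$ within $O(\varepsilon^{-2})$ iterations.

However, $R_k$ compares a subgradient of $g$ at one point with a subgradient of $h$ at another. When both functions are nonsmooth, it does not control $\mathcal S$. The same difficulty appears throughout the literature. The rates in [1] control $\mathcal S$ when one component is smooth, and use a different measure otherwise. The guarantees in [10, 14, 17] allow the two subgradients to be taken at different points; see also the discussion in [5]. On the negative side, approaching an approximately stationary point is intractable for general Lipschitz functions [8] and for certain DC programs [15]. Those results do not address (1.1) with a fixed, simple $h$.

We therefore ask whether (1.2) can be achieved efficiently, and how much is lost by not having the proximal mapping of $h-g$. For the $\ell_1$ norm in high dimension, the loss is a factor $\sqrt n$, up to a logarithm. Our results are as follows, with $N=L\Delta/\varepsilon^2$ and $\Delta\ge F(x^0)-\inf F$.

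- Rounding each proximal DC step to a grid achieves (1.2) in $O(\sqrt n\,(N+1))$ iterations, for every convex $g$ (Theorem 3.3). This holds for a class of polyhedral regularizers containing the $\ell_1$ norm. A weaker polynomial bound holds for the nuclear norm (Proposition 3.5).
- Without rounding, the proximal DC algorithm and $\mathrm{iSQA}_{\rm major}$ can stay a constant distance away from all approximately stationary points for $e^{\Omega(n)}$ iterations, while $R_k$ is arbitrarily small (Theorem 4.1).
- If $n\ge N^2$, and $N$ and $\lambda/\varepsilon$ are large enough, every randomized algorithm needs $\Omega(N\sqrt n/\log n)$ queries to $g$ in the worst case (Theorem 5.1). The hard instance has a known quadratic $f$ with Hessian $LI$, so second-order information on $f$ cannot help.

Section 2 fixes the terminology. Section 3 presents and analyzes the method. Sections 4 and 5 contain the two lower bounds, whose longer proofs are in the appendices.

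## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ for the indicator vector of an index set $S$. The positive and negative parts of $x$ are $x_+$ and $x_-$, and $\delta_D$ is the indicator function of a set $D$. Throughout, $F$ is level-bounded, $x^0\in\operatorname{dom}h$, and $N=L\Delta/\varepsilon^2$ as above.

**Definition 2.1.** ($\varepsilon$-stationarity) *A point $x$ is $\varepsilon$-stationary for (1.1) if $\mathcal S(x)\le\varepsilon$.*

For $\varepsilon=0$ this is the notion in [9, Definition 2.1]. For comparison with our bounds, let $z\in\operatorname{prox}_{(h-g)/(2L)}(x-\nabla f(x)/(2L))$. The standard estimates give $F(x)-F(z)\ge\frac L2\|z-x\|^2$ and $\mathcal S(z)\le3L\|z-x\|$. So $18N+1$ such steps suffice when they can be computed.

Let $\mathcal L$ be the set of linear forms $\pm x_i$ and $\pm x_i\pm x_j$ with $i\ne j$. Their zero sets divide $\mathbb R^n$ into closed cones

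$$\{x:\ s_1x_{\pi(1)}\ge\dots\ge s_nx_{\pi(n)}\ge0\},$$

one for each permutation $\pi$ and sign vector $s$. We call these cones *chambers*. Finitely many points lie in a common chamber if no form in $\mathcal L$ is positive at one of them and negative at another.

**Definition 2.2.** (Order-linear regularizer) *The function $h$ is order-linear if $h=h_0+\delta_D$, where $h_0$ is finite, convex and linear on each chamber, and $D$ is defined by some, possibly none, of the inequalities $\ell(x)\ge0$, $\ell\in\mathcal L$.*

Examples include weighted and sorted $\ell_1$ norms, sums of $\ell_\infty$ norms over groups, the total variation $\sum_{ij}c_{ij}|x_i-x_j|$ on a graph, and Lovász extensions of submodular functions [2]. Nonnegativity and isotonic constraints are allowed, and the class is closed under sums.

An order-linear $h$ is polyhedral and positively homogeneous, so

$$\partial h(x)=\{\eta\in\partial h(0):\ \langle\eta,x\rangle=h(x)\}.\tag{2.1}$$

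## 3 A proximal DC algorithm with rounding

Let $[p]_\tau$ be the result of rounding each coordinate of $p$ to the nearest multiple of $\tau$, with ties broken towards zero. The method takes a proximal DC step and rounds it.

**Algorithm 1** Proximal DC algorithm with rounding

**Step 0.** Choose $x^0\in\operatorname{dom}h$ and $\varepsilon>0$. Put $\tau=\varepsilon/(2L\sqrt n)$ and $k=0$.

**Step 1.** Take $\xi^k\in\partial g(x^k)$ and compute

$$p^k=\operatorname{prox}_{h/L}\Big(x^k-\frac{\nabla f(x^k)-\xi^k}{L}\Big),\qquad \eta^k=\xi^k-\nabla f(x^k)+L(x^k-p^k),$$

and $D_k=h(x^k)-\langle\eta^k,x^k\rangle$.

**Step 2.** If $k\ge1$, $L\|x^k-p^k\|\le\varepsilon/2$ and $D_k\le\tau\varepsilon/4$, return $x^k$.

**Step 3.** Put $z^k=[p^k]_\tau$. Let $x^{k+1}$ be $z^k$, or any point of $\tau\mathbb Z^n$ with $F(x^{k+1})\le F(z^k)$. Increase $k$ by one and go to Step 1.

The freedom in Step 3 leaves room for second-order steps. For example, one may round the point proposed by $\mathrm{iSQA}_{\rm major}$ and keep it whenever it is better than $z^k$.

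### 3.1 Properties of the rounding step

The next lemma says that rounding loses no subgradients of $h$, and that an error bound holds at grid points. Part (i) reflects the known compatibility of Lovász extensions with monotone changes of levels; see [2, 4].

**Lemma 3.1.** *Let $h$ be order-linear.*

(i) *If $p\in\operatorname{dom}h$, then $[p]_\tau\in\operatorname{dom}h$ and $\partial h(p)\subseteq\partial h([p]_\tau)$.*

(ii) *If $x\in\tau\mathbb Z^n\cap\operatorname{dom}h$ and $\eta\in\partial h(0)$, then*

$$\frac\tau2\operatorname{dist}(\eta,\partial h(x))\le h(x)-\langle\eta,x\rangle.$$

*Proof.* (i) Put $z=[p]_\tau$. Scalar rounding is odd and nondecreasing, so $\ell(p)\ge0$ implies $\ell(z)\ge0$ for every $\ell\in\mathcal L$. In particular, $\ell(p)=0$ implies $\ell(z)=0$. For small $t>0$, the points $p$, $z$ and $p-tz$ therefore lie in $D$ and in a common chamber. Hence $h(p)=h(p-tz)+th(z)$.

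Let $\eta\in\partial h(p)$. Then $\langle\eta,p-tz\rangle\le h(p-tz)$ and $t\langle\eta,z\rangle\le th(z)$, and the sum of these inequalities is an equality. So $\langle\eta,z\rangle=h(z)$, and (2.1) applies.

(ii) Let $\|d\|\le\tau/2$. Every $\ell\in\mathcal L$ with $\ell(x)\neq0$ satisfies $|\ell(x)|\ge\tau\ge|\ell(d)|$. Thus $x$ and $x+d$ share a chamber, and $x+d\in D$ whenever $d$ is a feasible direction at $x$. It follows that $h(x+d)=h(x)+h'(x;d)$.

Let $\bar\eta$ be the projection of $\eta$ onto $\partial h(x)$. We may assume $\bar\eta\ne\eta$. Take $d=\frac\tau2(\eta-\bar\eta)/\|\eta-\bar\eta\|$. Since $h$ is polyhedral, $h'(x;\cdot)$ is the support function of $\partial h(x)$, so $h'(x;d)=\langle\bar\eta,d\rangle$. Therefore

$$\langle\eta,x+d\rangle\le h(x+d)=h(x)+\langle\bar\eta,d\rangle,$$

which rearranges to the claim. □

**Lemma 3.2.** (Descent) *If $h$ is order-linear, then $D_k\ge0$ and*

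$$F(x^k)-F(z^k)\ge D_k+\frac L2\big(\|x^k-p^k\|^2-\|z^k-p^k\|^2\big).\tag{3.1}$$

*Proof.* We omit the index $k$ from vectors. Optimality of $p$ gives $\eta\in\partial h(p)\subseteq\partial h(0)$, so $D_k\ge0$. Lemma 3.1(i) gives $h(z)=\langle\eta,z\rangle$. By the smoothness of $f$ and the convexity of $g$,

$$\begin{aligned}F(z)-F(x)&\le\langle\nabla f(x)-\xi,z-x\rangle+\tfrac L2\|z-x\|^2+\langle\eta,z-x\rangle-D_k\\&=L\langle x-p,z-x\rangle+\tfrac L2\|z-x\|^2-D_k.\end{aligned}$$

Completing the square gives (3.1). □

### 3.2 Non-asymptotic complexity

**Theorem 3.3.** (Upper bound) *Let $h$ be order-linear. Algorithm 1 returns an $\varepsilon$-stationary point $x^k$ with*

$$k\le1+\frac{\sqrt n\,(32N+1)}3.$$

*Proof.* For $k\ge1$, the point $x^k$ lies on the grid. If the test in Step 2 is passed, Lemma 3.1(ii) gives

$$\mathcal S(x^k)\le\operatorname{dist}\big(\xi^k-\nabla f(x^k),\partial h(x^k)\big)\le L\|x^k-p^k\|+\frac{2D_k}\tau\le\varepsilon.\tag{3.2}$$

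We always have $\|z^k-p^k\|\le\tau\sqrt n/2=\varepsilon/(4L)$. Hence (3.1) yields $F(x^1)\le F(x^0)+\varepsilon^2/(32L)$.

For $k\ge1$, both terms on the right of (3.1) are nonnegative, because $z^k$ is a grid point nearest to $p^k$. If the test fails, there are two cases.

- If $L\|x^k-p^k\|>\varepsilon/2$, the second term is at least $3\varepsilon^2/(32L)$.
- If $D_k>\tau\varepsilon/4$, the first term is at least $\varepsilon^2/(8L\sqrt n)$.

In both cases $F$ decreases by at least $3\varepsilon^2/(32L\sqrt n)$. The total decrease from $x^1$ is at most $\Delta+\varepsilon^2/(32L)$, which gives the bound. □

**Remark 3.4.** (Directional stationarity) Suppose that $g$ is a maximum of finitely many differentiable convex functions, as in [13]. In Step 1, choose an active gradient that fails the test whenever one exists. The iteration bound is unchanged. At termination, $\operatorname{dist}(\xi-\nabla f(x^k),\partial h(x^k))\le\varepsilon$ for every active gradient $\xi$, and hence for every $\xi\in\partial g(x^k)$. So $F'(x^k;d)\ge-\varepsilon\|d\|$ for all $d$.

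Rounding can also be applied to singular values.

**Proposition 3.5.** (Nuclear norm) *Let $h=\lambda\|\cdot\|_*$ on $\mathbb R^{m\times m'}$, with $m\le m'$ and the Frobenius norm. In Algorithm 1, put $\tau=\varepsilon/(2L\sqrt m)$, obtain $z^k$ by rounding the singular values of $p^k$, take $x^{k+1}=z^k$, and replace the test on $D_k$ by $D_k\le\tau\varepsilon^2/(16\lambda)$. The method returns an $\varepsilon$-stationary point with*

$$k\le1+(32N+1)\max\{1/3,\ \lambda\sqrt m/\varepsilon\}.$$

*Proof.* Every $\eta\in\partial h(p^k)$ satisfies $u^\top\eta v=\lambda$ for each singular pair $(u,v)$ of $p^k$ with positive singular value. Hence $\langle\eta,z^k\rangle=h(z^k)$, and (3.1) holds. We still have $\|z^k-p^k\|\le\varepsilon/(4L)$. Since the vector of singular values is $1$-Lipschitz, $\|z^k-p^k\|\le\|x^k-p^k\|$ for $k\ge1$.

Let $k\ge1$, let $x^k$ have rank $r$, and write $E=\eta^k/\lambda$ in the singular bases of $x^k$. Then $E$ has operator norm at most one, and $D_k\ge\lambda\tau\sum_{i\le r}(1-E_{ii})$.

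Replace the first $r$ rows and columns of $E$ by the corresponding coordinate vectors. The result belongs to $\partial\|\cdot\|_*(x^k)$. All rows and columns of $E$ have norm at most one, so the squared change is at most $4\sum_{i\le r}(1-E_{ii})$. Thus

$$\operatorname{dist}(\eta^k,\partial h(x^k))^2\le4\lambda D_k/\tau.$$

The proof of Theorem 3.3 now applies. Each failed test with $k\ge1$ gives a decrease of at least $\frac{\varepsilon^2}{32L}\min\{3,\varepsilon/(\lambda\sqrt m)\}$. □

## 4 Exponentially many iterations without rounding

When $\nabla^2f=I$, the classical DC algorithm and the proximal DC algorithm with unit step both read

$$x^{k+1}=\operatorname{prox}_h\big(x^k-\nabla f(x^k)+\xi^k\big).\tag{4.1}$$

So does $\mathrm{iSQA}_{\rm major}$ with the exact Hessian, exact subproblem solutions and line-search parameter $\sigma\le1/2$. To see this, put $d=x^{k+1}-x^k$ and

$$\triangle=\langle\nabla f(x^k)-\xi^k,d\rangle+h(x^{k+1})-h(x^k).$$

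Then $\triangle\le-\|d\|^2$ and $F(x^{k+1})-F(x^k)\le\triangle+\frac12\|d\|^2\le\triangle/2$. All three line searches of [9] therefore accept the unit step.

The following theorem is proved in Appendix A.

**Theorem 4.1.** *Let $n\ge5$, $\mu\in(0,1/200]$ and $M=\lceil\exp(\lfloor(n-1)/4\rfloor/8)\rceil$. There is an instance of (1.1) with $\nabla^2f=I$, $h=20\|\cdot\|_1$, polyhedral $g$ and $F(x^0)-\inf F\le2$ for which iteration (4.1) has the following properties.*

(i) *$R_k\le2\mu$ for all $k<M$.*

(ii) *Each of $x^0,\dots,x^M$ is at distance more than $1/200$ from every $(1/200)$-stationary point.*

On this instance, Algorithm 1 returns a $(1/200)$-stationary point in $O(\sqrt n)$ iterations.

## 5 A lower bound for all algorithms

In this section an algorithm knows $f$, $h$ and $x^0$, and may compute with them at no cost. A query at $x$ returns $g(x)$ and the whole set $\partial g(x)$. Each query is a measurable function of a random seed and the earlier answers. The output counts as a query.

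**Theorem 5.1.** (Lower bound) *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\varepsilon,\lambda>0$ and $n$ satisfy*

$$N=L\Delta/\varepsilon^2\ge C,\qquad\lambda\ge C\varepsilon,\qquad n\ge N^2,$$

*and let $h=\lambda\|\cdot\|_1$. There are a point $x^0$ and a quadratic $f$ with $\nabla^2f=LI$ such that, for every randomized algorithm, some convex $g$ satisfies the following.*

(i) *$F$ is level-bounded, $F(x^0)-\inf F\le\Delta$, and all subgradients of $g$ lie in $[-\lambda,\lambda]^n$.*

(ii) *With probability at least $1/2$, each of the first $cN\sqrt n/\log n$ queries is at distance more than $\varepsilon/L$ from every $\varepsilon$-stationary point.*

The instance has order $N$ stages. Within a stage, the algorithm must set to zero one block of coordinates from each of about $\sqrt n/\log n$ hidden partitions. It learns at most one partition per query. Completing a stage exposes a hidden direction that leads to the next one.

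Revealing information one link at a time is the classical chain technique [3, 12]. We also adapt an idea of Kornowski and Shamir [8], who remove unwanted stationary points by attaching a descent direction at a location that cannot be found exactly.

### 5.1 The hard instance

Fix the constants

$$\kappa=10^{-8},\qquad\nu=10^{-10},\qquad\theta=10^{-12},$$

which have not been optimized. The rescaling $F\mapsto\frac{\varepsilon^2}{\theta^2L}F(\frac{\theta L}{\varepsilon}\,\cdot)$ reduces the theorem to the case $L=1$, $\varepsilon=\theta$, $\Delta=\theta^2N$ and $\lambda\ge3/\theta$. In this case we prove (ii) with the larger distance $1/4$.

Define

$$b=\lceil250\log n\rceil,\qquad m=b\Big\lfloor\frac n{3b}\Big\rfloor,\qquad\tau=\frac1{\sqrt m},\qquad\beta=b\tau,$$

$$K=2\Big\lfloor\frac\kappa{2\beta}\Big\rfloor,\qquad T=\Big\lfloor\frac{\theta^2N}4\Big\rfloor,\qquad d=\Big\lfloor\frac n{3T}\Big\rfloor,\qquad p=n-m-Td,\qquad Q=\frac{TK}2.$$

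For $C$ large and $c$ small enough,

$$\tau\le\beta\le\theta,\qquad\frac\kappa2\le K\beta\le\kappa,\qquad d\ge\sqrt n,\qquad p\ge\frac n3,\qquad\frac{cN\sqrt n}{\log n}\le Q\le\frac{\theta^2\kappa n}8.\tag{5.1}$$

Write the variable as $w=(x,z,y)\in\mathbb R^m\times(\mathbb R^d)^T\times\mathbb R^p$. Put $r=\|x-\tau\mathbf 1\|$ and $\bar z=z-2\cdot\mathbf 1$, with blocks $\bar z_1,\dots,\bar z_T$. The starting point is $w^0=(\tau\mathbf 1,2\cdot\mathbf 1,0)$, and

$$f(w)=\tfrac12\|w-w^0\|^2-(\lambda-2)\langle\mathbf 1,x\rangle-\lambda\langle\mathbf 1,z\rangle-(\lambda-1)\langle\mathbf 1,y\rangle.$$

**Hidden data.** Draw the following objects independently and uniformly:

- partitions $\Pi_{t,j}$ of $\{1,\dots,m\}$ into blocks of size $b$, for $1\le t\le T$ and $1\le j\le K$;
- unit vectors $u_1,\dots,u_T\in\{\pm d^{-1/2}\}^d$;
- an index $\iota\in\{1,\dots,p\}$.

**Convex pieces.** A *label* of stage $t$ and length $k\in\{0,\dots,K\}$ is a tuple $a=(t;B_1,\dots,B_k)$ of pairwise disjoint blocks $B_j\in\Pi_{t,j}$. Let $c_a\in\mathbb R^m$ equal $2$ on $B_1\cup\dots\cup B_{k-1}$, $1$ on $B_k$, and $0$ elsewhere. We set $B_0=\emptyset$. With $\chi(s)=\max\{s,-\tau/10\}$, define the convex functions

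$$X_a(x)=\sum_{i=1}^m(2-c_{a,i})\chi(x_i)+\tfrac32k\beta+200(K-k)\beta r,$$

$$Z_a(z)=\sum_{l<t}\big(\langle u_l,\bar z_l\rangle-\tfrac18\big)+\sum_{l>t}\theta\|\bar z_l\|+\begin{cases}\theta\|\bar z_t\|&\text{if }k<K,\\\frac12\langle u_t,\bar z_t\rangle+\nu&\text{if }k=K.\end{cases}$$

Write $s(B)=\sum_{i\in B}\chi(x_i)$. If $a'$ extends $a$ by one block $B_{k+1}$, then

$$X_{a'}(x)-X_a(x)=\tfrac32\beta-s(B_k)-s(B_{k+1})-200\beta r.\tag{5.2}$$

**Perturbation.** We perturb the pieces so that ties between them cannot be found. Let $H(x,z)=(1+r^2+\|\bar z\|^2)^{1/2}$, whose Hessian is positive definite. Enumerate the open balls with rational centers and radii in the $(x,z)$-space as $U_1,U_2,\dots$.

Choose a smooth function $\psi_i$ that is positive on $U_i$ and zero elsewhere. Scale it so that $\psi_i\le2^{-i}$, $\|\nabla\psi_i\|\le2^{-i}$, and $2^{-i}H+\psi_i$ is convex. For every tuple $a$ that could be a label, draw independent uniform numbers $\omega_{a,i}\in[0,1]$, independently of the hidden data. Put

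$$P_a=\frac\beta{20}\Big(H+\sum_i\omega_{a,i}\psi_i\Big),\qquad\gamma_a=X_a+Z_a+P_a.$$

Each $P_a$ is convex and nonnegative, and

$$\|\nabla P_a\|\le\theta,\qquad|P_a-P_{a'}|\le\beta/20.\tag{5.3}$$

**The function $g$.** For a number $\zeta\in(0,1]$ to be chosen later, define

$$g_0(w)=\max_a\gamma_a(x,z)+\tfrac12\|y\|,$$

$$g(w)=\max\Big\{g_0(w),\ \max_{a\ne a'}\frac{\gamma_a(x,z)+\gamma_{a'}(x,z)}2+\zeta+\frac3\theta y_\iota\Big\}.\tag{5.4}$$

We call the terms involving $\zeta$ the *pair terms*. They supply a descent direction where two pieces tie.

### 5.2 Proof of the lower bound

We use three lemmas, proved in Appendices B–D. The first locates the stationary points.

**Lemma 5.2.** (Stationary points) *For every realization and every $\zeta\in(0,1]$, statement (i) of Theorem 5.1 holds. Every $\theta$-stationary point satisfies at least one of the following:*

(a) *$y_\iota\ge1$ and $y_i=0$ for all $i\ne\iota$;*

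(b) *$\|\bar z_T-u_T/2\|\le4\theta$.*

The other two concern the first $Q$ queries when the algorithm is run on $g_0$. Probabilities are taken over both the instance and the seed.

**Lemma 5.3.** (Slow progress) *With probability at least $0.9$, all these queries satisfy*

$$\langle u_T,\bar z_T\rangle\le\theta\|\bar z_T\|.\tag{5.5}$$

**Lemma 5.4.** (No ties) *Almost surely, the values $\gamma_a$ are pairwise distinct at each of these queries.*

*Proof of Theorem 5.1.* Run the algorithm on $g_0$, which involves neither $\zeta$ nor $\iota$. By Lemma 5.4, we can fix $\zeta$ so small that, with probability at least $0.9$, the two largest values $\gamma_a$ differ by more than $2\zeta$ at every query.

For any $y$, at most $36/\theta^2$ indices satisfy $(3/\theta)y_i>\|y\|/2$. Since $\iota$ is independent of the run, all queries satisfy

$$(3/\theta)\,y_\iota\le\|y\|/2,\tag{5.6}$$

except with probability at most $36Q/(\theta^2p)\le14\kappa$.

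These two events and the event of Lemma 5.3 hold together with probability at least $1/2$. When they hold, every pair term is strictly below $g_0$ at every query. Thus $g=g_0$ near each query, and the runs on $g$ and $g_0$ coincide.

A point within distance $1/4$ of a point of type (a) has $y_\iota\ge3/4$ and $\|y\|\le y_\iota+1/4$, so it violates (5.6). A point within distance $1/4$ of a point of type (b) has $\langle u_T,\bar z_T\rangle\ge1/4-4\theta$ and $\|\bar z_T\|\le1$, so it violates (5.5). By Lemma 5.2, all $Q$ queries are therefore more than $1/4$ away from every $\theta$-stationary point.

By averaging, some fixed realization of $g$ has this property with probability at least $1/2$ over the seed. The lower bound on $Q$ in (5.1) completes the proof. □

**Remark 5.5.** Theorem 5.1 is a worst-case statement over $g$, and particular regularizers may be easier. We do not determine whether the factor $\log n$ can be removed, the complexity when $n<N^2$, or whether Proposition 3.5 is sharp.

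## A Proof of Theorem 4.1

*Proof.* Write the variable as $w=(x,y)\in\mathbb R^{n-1}\times\mathbb R$. Put $s=\lfloor(n-1)/4\rfloor$ and $x(S)=\sum_{i\in S}x_i$.

A Hamming ball of radius $s/4$ contains at most $2^se^{-s/8}$ binary words of length $s$. Greedy selection therefore gives $M$ words at pairwise distance at least $s/4$. Encode a word as an $s$-element subset of $2s$ coordinates, choosing one coordinate from each of $s$ pairs. Using two disjoint groups of $2s$ coordinates alternately, we obtain sets $S_0,\dots,S_M$ of size $s$. With $S_{M+1}=\emptyset$, they satisfy, for $0\le j,k\le M$,

$$S_k\cap S_{k+1}=\emptyset,\qquad|S_j\setminus(S_k\cup S_{k+1})|\ge s/4\quad\text{if }j\notin\{k,k+1\}.\tag{A.1}$$

Put $\mu_k=2^{-k}\mu$. Let $v_k$ equal $1$ on $S_k$, $-\mu_{k+1}/s$ on $S_{k+1}$, and $20$ elsewhere. Define the concave functions

$$\phi_k(w)=2\mu_k+\langle v_k,x\rangle-\Big(y+\frac{x(S_{k+1})-\mu_{k+1}}s\Big)_+\quad(k<M),$$

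and $\phi_M(w)=2\mu_M+\langle v_M,x\rangle-y$. Take

$$f(w)=\tfrac12\|w\|^2-20\langle\mathbf 1,w\rangle,\qquad g=-\min_k\phi_k,\qquad w^k=\Big(\frac{\mu_k}s\mathbf 1_{S_k},\,0\Big).$$

**The iterates.** Let $j<M$. We have $\phi_j(w^j)=3\mu_j$, and the argument of its positive part is negative. If $j\ge1$, then $\phi_{j-1}(w^j)=4\mu_j-\mu_j^2/s>3\mu_j$. For all other $k$, (A.1) gives

$$\phi_k(w^j)\ge5\mu_j-\mu\mu_j-\mu_j/s>3\mu_j.$$

Hence $\nabla g(w^j)=(-v_j,0)$, and (4.1) maps $w^j$ to $((-v_j)_+,0)=w^{j+1}$. Since $\|w^j\|\le\mu$, statement (i) follows.

**The initial gap.** We have

$$F(w)=\tfrac12\|w\|^2+40\|w_-\|_1+\min_k\phi_k(w)\ge\tfrac12\|w\|^2-(1+\mu)\|x\|-|y|.$$

So $F$ is level-bounded and $\inf F\ge-1.01$. Also $F(w^0)\le\mu^2/2+3\mu$, so the gap is at most $2$.

**No stationary point nearby.** Suppose that $w$ is $(1/200)$-stationary and $\|w\|\le1/100$. Then there are $\eta\in\partial h(w)$, convex weights $\alpha_k$ on the active pieces, and slopes $\pi_k\in[0,1]$ of the positive parts, with $\pi_M=1$, such that

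$$q=w-20\cdot\mathbf 1+\eta+\sum_k\alpha_k\Big(v_k-\frac{\pi_k}s\mathbf 1_{S_{k+1}},\ -\pi_k\Big)$$

has norm at most $1/200$. A negative coordinate of $w$ would give $q_i\le-20$, so $w\ge0$. The last coordinate of $q$ gives $\rho:=\sum_k\alpha_k\pi_k\le3/200$. On the support of $x$ we have $\eta_i=20$. Multiplying those coordinates of $q$ by $x_i$ and summing yields

$$\sum_k\alpha_k\langle v_k,x\rangle\le\Big(\frac1{200}+\rho\Big)\|x\|_1\le\frac{\|x\|_1}{50}.\tag{A.2}$$

Consider an active $k$ with $\pi_k<1$. Then $k<M$ and its positive part vanishes, so $x(S_{k+1})\le\mu_{k+1}$. Let $o=\|x\|_1-x(S_{k+1})$. We obtain

$$4\mu_{k+1}+o-\mu\mu_{k+1}\le\phi_k(w)\le\phi_{k+1}(w)\le3\mu_{k+1}+20o.$$

Hence $\mu_{k+1}\le20o$ and $0<\|x\|_1\le21o$. Consequently

$$\langle v_k,x\rangle\ge o-\mu\mu_{k+1}\ge0.9\,o\ge\|x\|_1/24.$$

Such indices have total weight at least $1-\rho$. Every other index satisfies $\langle v_k,x\rangle\ge-\mu\|x\|_1$. The left side of (A.2) is therefore at least $0.04\|x\|_1>0$, a contradiction. Since $\|w^k\|\le1/200$, statement (ii) follows. □

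## B Proof of Lemma 5.2

*Proof.* **The bounds in Theorem 5.1(i).** Every coordinate of a subgradient of $g$ has absolute value at most $3/\theta\le\lambda$. The definitions give

$$f(w)+h(w)\ge\tfrac12\|w-w^0\|^2+2\|x_+\|_1,$$

$$g(w)\le2\|x_+\|_1+2+r+2\sum_l\|\bar z_l\|+\frac3\theta\|y\|.$$

So $F$ is level-bounded and $\inf F\ge-2T-5/\theta^2$. Moreover, $f(w^0)+h(w^0)=2\tau m$. The label of stage $1$ and length $0$ gives $g(w^0)\ge2\tau m$. The gap is thus at most $2T+5/\theta^2\le\theta^2N$ for $C$ large.

Now let $q=\nabla f(w)+\eta-\xi$ satisfy $\|q\|\le\theta$, where $\eta\in\partial h(w)$ and $\xi\in\partial g(w)$. Write $\xi$ as a convex combination of subgradients of active terms in (5.4). Let $\alpha$ be the total weight of the pair terms. Superscripts denote the $x$-, $z$- and $y$-parts of a vector.

**The variable $y$.** We have $q_i^y=y_i+1-\lambda+\eta_i^y-\xi_i^y$. Here $|\xi_i^y|\le1/2$ for $i\ne\iota$, and $\xi^y_\iota\ge3\alpha/\theta-1/2$.

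If $y_i<0$, then $q_i^y\le3/2-2\lambda$. If $y_i>0$ and $i\ne\iota$, then $q_i^y\ge1/2$. Both are impossible. So $y_\iota\ge0$ and the other coordinates of $y$ vanish.

Suppose that (a) fails, so $y_\iota<1$. Then $-\theta\le q^y_\iota\le5/2-3\alpha/\theta$, which gives $\alpha\le\theta$. In particular, $g_0$ is active. If two labels maximized $\gamma_a(x,z)$, their pair term would exceed $g_0(w)$ by at least $\zeta$. So the maximizing label $a=(t;B_1,\dots,B_k)$ is unique.

It follows that $(\xi^x,\xi^z)$ is a convex combination of subgradients of the functions $\gamma_{a'}$, with weight at least $1-\theta$ on $\gamma_a$.

**The variable $z$.** Each block of $\xi^z$ has norm at most $1+\theta$. A nonpositive coordinate of $z$ would make the corresponding coordinate of $q$ at most $-1+\theta$. Hence $z>0$ and $q^z=\bar z-\xi^z$.

The residual, the weight on other labels and the perturbation contribute errors of at most $\theta$, $2\theta$ and $\theta$. So $\bar z_t$ is within $4\theta$ of a subgradient of the block-$t$ term of $Z_a$. This gives

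$$\|\bar z_t\|\le5\theta\quad\text{if }k<K,\qquad\|\bar z_t-u_t/2\|\le4\theta\quad\text{if }k=K.\tag{B.1}$$

**The variable $x$.** Let $e$ be the contribution to $\xi^x$ of the terms containing $r$ in the $X_{a'}$ and of the perturbations. Then $\|e\|\le200\kappa+\theta\le3\cdot10^{-6}$. The remaining contribution is nonnegative. If $x_i<0$, then $q_i^x\le2-2\lambda+\|e\|$, which is impossible. So $x\ge0$, and $\chi$ has derivative one at every $x_i$.

We can therefore write $\xi^x=2\cdot\mathbf 1-\bar c+e$, where $\bar c$ is a convex combination of the vectors $c_{a'}$. It satisfies $\bar c\ge(1-\theta)c_a$ and $\tau\|\bar c\|_1\le2K\beta\le2\kappa$. Moreover,

$$q_i^x\le x_i-\tau+\bar c_i-e_i,\qquad\text{with equality if }x_i>0.\tag{B.2}$$

Since $\bar c_i\ge1-\theta$ on $B_k$, relation (B.2) forces $x_i=0$ there. Thus $s(B_k)=0$.

Next multiply (B.2) by $x_i-\tau$, which is negative whenever the inequality is strict, and sum over $i$. This gives $\theta r\ge r^2-2\kappa-\|e\|r$. Hence

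$$r\le\theta+\|e\|+\sqrt{2\kappa}<2\cdot10^{-4}.\tag{B.3}$$

**The case $k<K$.** A block $B$ with $s(B)>5\beta/4$ contributes more than $b/(16m)$ to $r^2$, by the Cauchy–Schwarz inequality. By (B.3), fewer than half of the $m/b$ blocks of $\Pi_{t,k+1}$ have this property. At most $Kb\le\kappa\sqrt m\le m/(2b)$ of its blocks meet $B_1\cup\dots\cup B_k$.

So $a$ has an extension $a'$ with $s(B_{k+1})\le5\beta/4$. By (5.2) and (B.3), $X_{a'}-X_a\ge\beta/5$. If $k+1<K$, then $Z_{a'}=Z_a$. If $k+1=K$, then $Z_{a'}-Z_a\ge\nu-\|\bar z_t\|>0$ by (B.1). In view of (5.3), $\gamma_{a'}>\gamma_a$, contradicting the maximality of $a$.

**The case $k=K$ and $t<T$.** Let $a'$ be the label of stage $t+1$ and length $0$. Since $x\ge0$, we have $X_{a'}-X_a\ge-3\kappa/2$. By (B.1),

$$Z_{a'}-Z_a=\tfrac12\langle u_t,\bar z_t\rangle-\tfrac18-\nu\ge\tfrac18-2\theta-\nu.$$

Again $\gamma_{a'}>\gamma_a$, a contradiction.

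The only remaining case is $k=K$ and $t=T$, where (B.1) gives (b). □

## C Proof of Lemma 5.3

*Proof.* Number the queries lexicographically by pairs $(t,j)$ with $1\le t\le T$ and $1\le j\le K/2$. Define $g_{t,j}$ like $g_0$, but keep only the labels of stage less than $t$ and the labels of stage $t$ with length at most $j$.

Call a point *good for $(t,j)$* if both of the following hold:

1. Either $r>1/100$, or $s(B)\ge0.8\beta$ for every block $B$ of every $\Pi_{t,l}$ with $l\ge j$.
2. $\langle u_l,\bar z_l\rangle\le\theta\|\bar z_l\|$ for every $l\ge t$.

**Near a good point, $g_0=g_{t,j}$.** We always have $s(B)\ge-\beta/10$, so the increment (5.2) is at most $1.7\beta-200\beta r$. At a good point, condition 1 makes it at most $-\beta/10$ for labels of stage $t$ with $k\ge j$. Now compare $X_a+Z_a$ for each omitted label with that of a retained one.

- A label of stage $t$ with $j<k<K$ is at least $\beta/10$ below its prefix of length $j$.
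- A label of stage $t$ and length $K$ is at least $K\beta/20-\nu\ge\beta/10$ below that prefix, by condition 2 and (5.1).
- A label of a later stage is at least $1/8-\nu-1.7\kappa\ge\beta/10$ below the label of stage $t$ and length $0$, again by condition 2.

By (5.3), these comparisons remain strict after the perturbations are added. This proves the claim.

**All queries are good with high probability.** Simulate the algorithm by answering query $(t,j)$ with $g_{t,j}$. In this simulation, query $(t,j)$ is independent of $\Pi_{t,l}$ for $l\ge j$ and of $u_l$ for $l\ge t$. Fix such a query.

Suppose that $r\le1/100$. Then at most $m/100$ coordinates satisfy $x_i<0.9\tau$. A block containing at most $b/10$ of them has $s(B)\ge0.8\beta$. Each block is a uniformly random subset of size $b$. By Hoeffding's inequality for sampling without replacement [7], it contains more than $b/10$ such coordinates with probability at most

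$$\exp(-2\cdot0.09^2\,b)\le n^{-4}.$$

For independent signs, Hoeffding's inequality gives

$$\Pr\big(\langle u_l,\bar z_l\rangle>\theta\|\bar z_l\|\big)\le e^{-\theta^2d/2}.$$

By a union bound, all simulated queries are good except with probability at most $n^{-1}+n^2e^{-\theta^2\sqrt n/2}$. This is below $0.1$ for $C$ large. When all are good, induction on the queries shows that the simulation coincides with the run on $g_0$. Condition 2 with $l=T$ is (5.5). □

## D Proof of Lemma 5.4

*Proof.* Condition on the seed and the hidden data. Let $v^k$ be the $(x,z)$-part of the $k$th query. For fixed $k$, $i$ and distinct labels $a,a'$, consider the event

$$v^1,\dots,v^{k-1}\notin\overline{U_i},\qquad v^k\in U_i,\qquad\gamma_a(v^k)=\gamma_{a'}(v^k).\tag{D.1}$$

Fix all perturbation coefficients except $\omega_{a,i}$. This coefficient does not affect the answers at points whose $(x,z)$-part lies outside $\overline{U_i}$. So if the first $k-1$ queries avoid $\overline{U_i}$ for one value of $\omega_{a,i}$, the first $k$ queries are the same for every value.

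If $v^k\in U_i$, then $\gamma_a(v^k)$ is strictly increasing in $\omega_{a,i}$, while $\gamma_{a'}(v^k)$ does not depend on it. Thus (D.1) holds for at most one value of $\omega_{a,i}$. By Fubini's theorem it has probability zero.

Finally, suppose that a tie occurs, and let $k$ be the first query at which it does. Then $v^k$ differs from $v^1,\dots,v^{k-1}$, so (D.1) holds for some $i$, $a$ and $a'$. There are only countably many such events, which proves the lemma. □
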